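# Early-Stopped Kernel Diffusion Models Amplify the Imbalance of a Two-Class Gaussian Mixture Discontinuously

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-aware theories of diffusion training describe the error made on each class, but not how often each class is generated. We answer the second question for two isotropic Gaussian classes at distance of order $\sqrt N$ in dimension $N\to\infty$. At each noise level, the score is learned by population gradient flow for a time between $N^{1+\eta}$ and $N^{2-\eta}$. The kernel belongs to a smooth rotation-invariant family that includes infinitely wide $\tanh$ random features with biases. The score error per coordinate vanishes on both classes. Nevertheless, a class of fixed frequency $b<1/2$ is generated with limiting probability at most $\Phi(-\sqrt{(1-b)/b})$, where $\Phi$ is the normal distribution function. A 51:49 dataset thus yields at least 84:16, whereas a balanced one yields 50:50. The bound is an equality if the denoiser is clipped along the centroid axis, and also without clipping for a cubic kernel on antipodal unit-variance classes. We resolve the jump at $b=1/2$. We also show that varying the training time across noise levels, within the same range, can calibrate the clipped sampler if and only if $b\ge b_{\rm crit}\approx0.118$.

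## 1 Introduction

A generative model can treat a group unequally by producing it less often than it occurs in the data. Diffusion models have been observed to amplify disparities of this kind [13].

Nicoletti, Ma, Ventura, Saglietti and Sarao Mannelli [1] proposed a framework for such effects: a random-feature score trained by gradient flow on a heterogeneous Gaussian mixture. They rank variance as the main factor in the order of learning, with imbalance secondary. They also find that classes with weights of order one become inferable at the same diffusion time, which suggests that such weak imbalance is harmless for sampling.

These conclusions concern spectra and test errors at fixed noise levels. The output of the sampler depends on all noise levels together, and on the learned score in regions that the noised data almost never visit.

In this work we follow the trained sampler from noise to data. We ask: *With what probability is each class generated? Can resampling the classes, or reweighting the noise levels, correct it?*

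For two classes, and the kernels and training times of Section 2, our contributions are the following:

- We derive a law for the generated proportions (Result 1). It bounds the minority share of the plain sampler, and it is exact for the clipped sampler. It does not involve the variances, the centroids or the kernel, and its limit jumps at perfect balance.
- We identify the mechanism. Over a long range of noise levels, the learned score is quadratic along the centroid axis and makes the minority centroid repulsive.
- We determine when noise-dependent training times can calibrate the clipped sampler (Result 2).
- We transfer these conclusions to random-feature models with polynomially many samples and neurons (Result 3).

All Results are theorems, proved in the appendices. Earlier work is discussed in Appendix B.

## 2 Problem Formulation

The forward process $\mathrm dx=-x\,\mathrm dt+\sqrt2\,\mathrm dB$ has marginals $\mathcal P_t$ and noise variance $\Delta_t=1-e^{-2t}$. Given a score model $s$, the *plain sampler* solves

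$$\mathrm dx=(x+2s(x,t))\,\mathrm d\bar t+\sqrt2\,\mathrm dB,\qquad \bar t=T-t,$$

from $\mathcal N(0,I_N)$ at $t=T$ down to $t=0$. We take $T=O(\log N)$ with $T-\frac12\log N\to\infty$.

**Data Distribution.** Let

$$\mathcal P_0=b_1\mathcal N(m_1,\sigma_1^2I_N)+b_2\mathcal N(m_2,\sigma_2^2I_N),\qquad b_1=1-b,\quad b_2=b,\quad m_c=\sqrt N\mu_c .$$

The variances $\sigma_c^2>0$ and the Gram matrix of $\mu_1\ne\mu_2$ are fixed. The minority weight $b\in[b_0,1/2]$ may depend on $N$, where $b_0>0$ is fixed.

**Score Parameterization.** Each coordinate of $s(\cdot,t)$, as a function of $X=x/\sqrt N$, lies in the reproducing kernel Hilbert space $\mathcal H$ of

$$K(X,X')=k(|X|^2,X\cdot X',|X'|^2).$$

The function $k(r,q,r')$ is independent of $N$. We make three assumptions.

- **(A1) Smoothness.** $k$ is smooth on $\{r,r'\ge0,\ q^2\le rr'\}$, and each derivative grows at most exponentially in $r+r'$.
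- **(A2) Cubic expressivity.** For each compact $I\subset(0,\infty)$ there is a constant $C$, independent of $N$, with the following property. For $r_1,r_2\in I$ and $0\le n\le3$, some function $g_n$ satisfies $|g_n(r)-1|\le C\min_c(r-r_c)^2$ and $\|g_n(|X|^2)\prod_{j\le n}(e_j\cdot X)\|_{\mathcal H}\le C$ for all unit vectors $e_j$.
- **(A3) Radial stability.** The function $k_1(r)=\partial_qk(r,0,1)$ satisfies $k_1(1)>0$ and $\kappa:=k_1'(1)/k_1(1)>-1/2$.

These hold, with $g_n=1$ and $\kappa=0$, for $e^{X\cdot X'}$ and for $(1+X\cdot X')^n$ with $n\ge3$. Appendix H verifies them for the $P\to\infty$ limit of

$$s(x)=P^{-1/2}A\tanh(WX+W_0),\tag{1}$$

where $W\in\mathbb R^{P\times N}$ and $W_0\in\mathbb R^P$ are standard Gaussian. This is the model of [1] with biases added. Without biases, the score is odd and the generated law is forced to be symmetric.

**Training Dynamics.** As in [1], a separate model is trained at each $t$ by gradient flow on the denoising loss, starting from zero. Except in Result 3 we use the population loss, so that

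$$s(\cdot,t)=(1-e^{-\tau\mathbf K_t})\nabla\log\mathcal P_t .$$

Here $\mathbf K_t$ is the integral operator of $K$ on $L^2(\mathcal P_t)$. In these units, [1, 6] place the onset of generalization at $\tau\asymp N$, and that of memorization at $\tau$ of the order of the sample size. We fix $0<\eta\le1/2$ and assume

$$N^{1+\eta}\le\tau\le N^{2-\eta}.\tag{2}$$

**Clipping.** Practical samplers often clip the denoised estimate $e^t(x+\Delta_ts)$ to a plausible range [14]. Our *clipped sampler* does so along the centroid axis only. It projects this estimate onto the slab

$$\Big\{z:\ -1\le \frac{(z-m_1)\cdot(m_2-m_1)}{|m_2-m_1|^2}\le2\Big\}$$

and recomputes $s$ from the projection. Clipping is applied for $1\le t\le t_1:=(\frac12-\frac\eta{20})\log N$.

**Generated Proportions.** Let $\Pi$ be the projection onto $\mathrm{span}(m_1,m_2)$, and set

$$\mathcal C_c=\Big\{x:\ |\Pi(x-m_c)|+\big||x-m_c|-\sigma_c\sqrt N\big|\le\sqrt N/\log N\Big\}.$$

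For large $N$ these sets are disjoint, and $\mathcal C_c$ carries all but $o(1)$ of class $c$. We write $\pi_c$ for the probability that the output lies in $\mathcal C_c$. An exploding trajectory counts for neither class.

## 3 Characterization of the Generated Class Proportions

We first state the law and describe its origin. We then turn to interventions and to finite models.

### 3.1 The Amplification Law

Define

$$\pi^\star=\Phi\Big(\frac{b-y_\star}{\sqrt{b(1-b)}}\Big),\qquad y_\star=\frac1{1+(\tau/N)^{\,b-1/2}}.\tag{3}$$

**Result 1 (Generated Class Proportions).** *Assume (A1)–(A3) and (2), with the same $\tau$ at all noise levels. The score error $\frac1N\mathbb E|s-\nabla\log\mathcal P_t|^2$ is $O(N/\tau)$ on each class, uniformly in $t$. As $N\to\infty$:*

*(a) The plain sampler has $\pi_1\ge1-\pi^\star-o(1)$, and hence $\pi_2\le\pi^\star+o(1)$.*

*(b) The clipped sampler has $\pi_1=1-\pi^\star+o(1)$ and $\pi_2=\pi^\star+o(1)$.*

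*(c) The equalities in (b) also hold for the plain sampler if $K=(1+X\cdot X')^3$, $m_2=-m_1$ and $\sigma_1=\sigma_2=1$.*

For fixed $b<1/2$ we have $y_\star\to1$, so

$$\pi^\star\to\Phi\Big(-\sqrt{\tfrac{1-b}{b}}\Big)<\Phi(-1)\approx0.159 .$$

| Training share $b$ | 0.5 | 0.49 | 0.4 | 0.25 | 0.1 |
|---|---|---|---|---|---|
| Limit of $\pi^\star$ | 0.5 | 0.154 | 0.110 | 0.042 | 0.0013 |

At $b=1/2$, part (a) applies to both labelings. Both samplers then generate each class with limiting probability $1/2$, however different the variances are.

The jump has width $1/\log N$. If $b=\frac12-\lambda/\log N$ and $\tau=N^\alpha$, with $\lambda>0$ and $1<\alpha<2$, then

$$\pi^\star\to\Phi\big(-\tanh\tfrac{\lambda(\alpha-1)}2\big).$$

In this regime, and in cases (b) and (c), longer training increases the disparity.

### 3.2 Mechanism: A Repulsive Minority Centroid

Let $y$ be the position of a trajectory along the centroid axis, scaled so that the noised centroids sit at $0$ and $1$. The exact sampler commits to one of these values near the speciation time $\frac12\log N$ [5]. The learned score is still affine at that time, so $y$ emerges with the Gaussian law $\mathcal N(b,b(1-b))$. We prove that afterwards, while $y$ is bounded and $t$ is large,

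$$\frac{\mathrm dy}{\mathrm d\bar t}\approx2y(1-y)\big(p_t(2y-1)-a_t\big).$$

With $\theta=\tau/N$, there are three phases.

| Diffusion time | Score along the axis | $(a_t,p_t)$ |
|---|---|---|
| $t>\frac12\log\theta$ | affine | $(0,0)$ |
| $\frac14\log\theta<t<\frac12\log\theta$ | quadratic | $(1-2b,0)$ |
| $t<\frac14\log\theta$ | cubic | $(0,1)$ |

The loss asks for a zero with negative slope at each centroid. A parabola has opposite slopes at its two zeros, and training gives the negative one to the more frequent class.

The quadratic phase lasts a time of order $\log N$. For fixed $b<1/2$, it therefore sends every trajectory with $y<1$ to the majority. Only those with $y>1$ remain, and $\mathbb P(y>1)$ is the Gaussian tail above.

### 3.3 Resampling and Noise-Level Weighting

Nicoletti et al. suggest rebalancing as a remedy for class disparities. Result 1 limits what it can do for proportions. With sampling weights independent of $N$, the limiting share of a class is at most $\Phi(-1)$, exactly $1/2$, or at least $\Phi(1)$. A 70:30 output is unattainable.

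A second intervention weights the loss across noise levels. Since each level has its own model, this amounts to a measurable *schedule* $\tau(t)$, which may depend on $N$.

**Result 2 (Calibration Threshold).** *Assume (A1)–(A3) and fix $b<1/2$. Consider schedules that satisfy (2) at every $t$, and set*

$$\pi_-=\Phi\Big(\frac{b-1}{\sqrt{b(1-b)}}\Big),\qquad\pi_+=\Phi\Big(\frac{b-1/2}{\sqrt{b(1-b)}}\Big).$$

*(a) For every schedule and both samplers, $\pi_1\ge1-\pi_+-o(1)$.*

*(b) Let $\eta\le1/8$. For every $\pi\in[\pi_-,\pi_+]$, some schedule gives $(\pi_1,\pi_2)\to(1-\pi,\pi)$ for the clipped sampler.*

*(c) Let $\eta\le1/8$. Some schedule gives $(\pi_1,\pi_2)\to(1-b,b)$ for the clipped sampler if and only if $b\ge b_{\rm crit}$. Here $b_{\rm crit}\approx0.118$ is the unique solution of $\pi_+=b$ in $(0,1/2)$.*

### 3.4 Finite Datasets and Finite Width

**Result 3 (Random-Feature Models).** *Train (1) by gradient flow on the empirical denoising loss of $M$ independent samples, with the diffusion noise averaged exactly. Suppose that (2) holds and that $M\ge\tau^4$ and $P\ge\tau^5$, where $\tau$ is the largest training time used. Then Results 1(a), 1(b) and 2 hold in probability over the data and the features.*

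## 4 Conclusions

In this model, vanishing class-wise test errors coexist with a large distortion of the class proportions. The ranking of factors also differs from the one found in [1] for learning times. Imbalance governs the law (3), while variance and centroid geometry do not enter it.

The analysis has several limits. It treats two isotropic classes, a separate lazy model at each noise level, and the training times (2). Result 3 does not reach the proportional regime $M,P\asymp N$. For the plain sampler with a general kernel we prove only an inequality, because we do not control trajectories expelled beyond the minority centroid. We report no experiments and make no claim about networks that learn features.

# Appendices

## A Notation

We set

$$\varepsilon=N^{-1/2},\quad\delta=e^{-t},\quad\theta=\tau/N,\quad d=1-2b,\quad\gamma=\eta/20,\quad\omega=N^{-10\gamma}.$$

By (2), $\theta^{-1/2}\le\omega$ and $\varepsilon\sqrt\theta\le\omega$. Note that $\delta$ increases during sampling. Constants in $O(\cdot)$ and $\lesssim$ are independent of $N,t,\tau,b$.

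Let $\ell=|\mu_2-\mu_1|$ and $u=(\mu_2-\mu_1)/\ell$. Choose $v,w$ so that $u,v,w$ are orthonormal and $\mu_c\in\mathrm{span}(u,v)$. Write $X_e=X\cdot e$. Let $X_\perp$ be the part of $X$ orthogonal to $u,v$, and let $R=|X_\perp|$. With $\Gamma_c^2=\sigma_c^2\delta^2+\Delta_t$, define

$$\zeta=(X_u-\delta\mu_1\cdot u,\ X_v-\delta\mu_1\cdot v,\ R-\Gamma_1),\qquad\zeta'=(\zeta_2,\zeta_3),\qquad y=\zeta_1/(\ell\delta).$$

Under class $c$ at time $t$, we have $\zeta=\zeta^{(c)}+\varepsilon\Gamma_c\xi$. The two *centres* are

$$\zeta^{(1)}=0,\qquad\zeta^{(2)}=(\ell\delta,0,\Gamma_2-\Gamma_1),\qquad\text{where }\Gamma_c=1+O(\delta^2).$$

The $\xi_i$ are independent and uniformly sub-Gaussian. The first two are standard normal, and $\xi_3$ has mean $O(\varepsilon)$ and variance $\frac12+O(\varepsilon)$.

## B Further related works

**Lazy diffusion models.** Random-feature learning curves and timescales were obtained in [6, 7] and extended to mixtures in [1]. The closest rigorous work on generated samples is [2]. It shows that inner-product kernels produce asymptotically Gaussian samples when $M\asymp N$ and $\tau\le N^{1+c}$ with $c<1/6$. It assumes a log-Sobolev inequality, which excludes classes at distance of order $\sqrt N$. Our regime has more data and a sampler that is far from linear.

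**Mixture weights.** Klinger et al. [3], following [10], study networks tailored to the mixture and show that weights are learned only near speciation. Dennehy et al. [4] bound the weight error by the denoising loss when the learned score is itself that of a mixture. Our learned score does not have that form, and we compute the proportions it produces. The idea that weights are decided near speciation comes from [3, 5, 10].

**Polynomial hierarchies.** The Gaussian approximation at high noise is documented in [8]. Learning in order of increasing degree appears in [9, 11]. Kernel interpolants on nearby nodes are known to approach polynomial interpolants [12], and Lemma 4 uses this idea. To our knowledge, the repulsive quadratic phase, the law (3) and its discontinuity are new.

## C The training dynamics

Fix $t$ and rescale the score to $S=\varepsilon s$. For functions of the class label and of $X$, put $\langle f,g\rangle=N\,\mathbb E[fg]$, with norm $\|\cdot\|$. Let $J$ be the inclusion of $\mathcal H$ in this space, and let $\mathcal T=JJ^*$.

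The class-conditional score is $S^\circ_e=-(X-\delta\mu_c)\cdot e/\Gamma_c^2$. It satisfies $\|S_e^\circ\|\lesssim1$, and its conditional expectation given $X$ is the true score. Hence $f=S_e$ solves

$$\partial_\theta f=J^*(S_e^\circ-f),\qquad\text{so that}\qquad S_e^\circ-f=e^{-\theta\mathcal T}S_e^\circ .$$

**Lemma 1.** *For every $\psi\in\mathcal H$:*

- (G1) $\|f-(1-e^{-\theta J^*J})\psi\|_{\mathcal H}\le\sqrt\theta\,\|S_e^\circ-\psi\|$.
- (G2) $\|S_e^\circ-f\|^2\le\|S_e^\circ-\psi\|^2+\|\psi\|_{\mathcal H}^2/\theta$.
- (G3) $|\langle S_e^\circ-f,\psi\rangle|\lesssim\|\psi\|_{\mathcal H}/\sqrt\theta$.
- (G4) $\langle S_e^\circ-f,f\rangle\ge0$ and $\|f\|\lesssim1$.

*Proof.* (G1), (G3) and (G4) follow from spectral calculus, using $1-e^{-\theta\lambda}\le\sqrt{\theta\lambda}$ and $\sqrt\lambda e^{-\theta\lambda}\le\theta^{-1/2}$. For (G2), integrate

$$\partial_\theta\|f-\psi\|_{\mathcal H}^2=2\langle S_e^\circ-f,f-\psi\rangle\le\|S_e^\circ-\psi\|^2-\|S_e^\circ-f\|^2,$$

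and use that the last norm decreases in $\theta$. ∎

**Symmetry.** The field $S$ commutes with all orthogonal maps that fix $u$ and $v$. Therefore

$$S=f_1(\zeta)u+f_2(\zeta)v+f_3(\zeta)X_\perp/R,$$

where $f_1,f_2,f_3$ are the restrictions of $S_u,S_v,S_w$ to $\mathrm{span}(u,v,w)$. By Itô's formula, the plain sampler satisfies $\mathrm d\zeta_i=D_i\,\mathrm d\bar t+\sqrt2\varepsilon\,\mathrm dB_i$, with

$$D_i=\zeta_i+2f_i\quad(i=1,2),\qquad D_3=\zeta_3+2f_3+\frac1{\Gamma_1}+\frac{1-3\varepsilon^2}{\Gamma_1+\zeta_3}.\tag{4}$$

Clipping changes only $D_1$.

**Local expansion.** By (A1), the $j$th directional derivatives of $\psi\in\mathcal H$ are at most $C_je^{C_j|X|^2}\|\psi\|_{\mathcal H}$. Its restriction $\bar\psi$ to $\mathrm{span}(u,v,w)$ thus satisfies, under class $c$,

$$\bar\psi(\zeta)=\bar\psi(\zeta^{(c)})+\varepsilon\Gamma_c\nabla\bar\psi(\zeta^{(c)})\cdot\xi+O_{L^2}(\varepsilon^2\|\psi\|_{\mathcal H}).\tag{5}$$

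If $\psi=\bar\psi(\zeta)$, then $\|\psi\|^2=N\,\mathbb E\bar\psi^2$. If $\psi=\bar\psi(\zeta)X_w/R$, then $\|\psi\|^2=\frac N{N-2}\mathbb E\bar\psi^2$.

**Comparison functions.** Apply (A2) with $r_c=\delta^2|\mu_c|^2+\Gamma_c^2$. For a polynomial $Q(X_u,X_v,X_w)$ of degree at most three, with homogeneous parts $Q_{[n]}$, put

$$Q^\sharp=\sum_ng_n(|X|^2)Q_{[n]} .$$

Then $\|Q^\sharp\|_{\mathcal H}$ is at most a constant times the largest coefficient of $Q$. The functions $Q$ and $Q^\sharp$ have the same value and gradient at both centres. Under either class, $g_n(|X|^2)-1=O(\varepsilon^2)$ in every $L^p$ with $p<\infty$.

## D The score across the centroid axis

**Lemma 2.** *For all $t$, we have $\|S_v\|_{\mathcal H}+\|S_w\|_{\mathcal H}\lesssim1$ and $\|S_w-S_w^\circ\|\lesssim\theta^{-1/2}$. Let $\lambda_2=1$ and $\lambda_3=2+4\kappa>0$. For $|\zeta|$ below a small constant and $i=2,3$,*

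$$D_i=-\lambda_i\zeta_i+O\big(\Xi+(\delta+\omega+|\zeta|)|\zeta'|\big),$$

*where*

$$\Xi=\varepsilon+\min(\delta^2,\omega)+\big(\delta+\min(\omega,\varepsilon/\delta)\big)|\zeta_1|+\zeta_1^2 .$$

*Proof. Direction $v$.* Let $G(X_u)$ be affine and equal to $\Gamma_c^{-2}$ at centre $c$. Its slope is $O(\delta)$. The function $\psi=(-\zeta_2G)^\sharp$ has $\|\psi\|_{\mathcal H}\lesssim1$ and $\|\psi-S_v^\circ\|\lesssim\varepsilon$. By (G1) and (G2), $\|S_v\|_{\mathcal H}\lesssim1$ and $\|S_v-S_v^\circ\|\lesssim\omega$. Then (5) gives

$$f_2(\zeta^{(c)})=O(\varepsilon),\qquad\nabla f_2(0)=(0,-1,0)+O(\delta^2+\omega).\tag{6}$$

*Direction $w$.* Let $h=X_w$ and $\psi_0=-J^*h/k_1(1)$. Gaussian integration by parts gives

$$J^*h=\sum_cb_c\Gamma_c^2\,\mathbb E_c\,\partial_{X'_w}K(\cdot,X'),$$

so $\|\psi_0\|_{\mathcal H}\lesssim1$. Here $\partial_{X'_w}K=X_w\partial_qk+2X_w'\partial_{r'}k$. The second term has mean $O(\varepsilon^2)$, by another integration by parts. Expanding the first around the mean of $(X\cdot X',|X'|^2)$ gives, in $C^1$ on bounded sets,

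$$\psi_0=-\frac{X_w}{k_1(1)}\sum_cb_c\Gamma_c^2\,\partial_qk(|X|^2,\delta X\cdot\mu_c,r_c)+O(\varepsilon^2).$$

At both centres, the main term has value $-1+O(\delta^2)$ and gradient $(0,0,-1-2\kappa)+O(\delta)$.

Choose an affine $\tilde G(X_u)$ that corrects these two values to $-1/\Gamma_c$, and put $\chi=(X_w\tilde G)^\sharp$. Then $\|\chi\|_{\mathcal H}\lesssim\delta$, and (5) gives $\|\psi_0+\chi-S_w^\circ\|\lesssim\varepsilon$. Since $\|e^{-\theta J^*J}J^*\|\le\theta^{-1/2}$, (G1) and (G2) yield

$$\|S_w-\psi_0\|_{\mathcal H}\lesssim\delta+\omega,\qquad\|S_w-S_w^\circ\|\lesssim\varepsilon+\theta^{-1/2}\lesssim\theta^{-1/2}.$$

We need a second bound on this residual. By (5), $\|\mathcal Th-k_1(1)h\|\lesssim\delta^2+\varepsilon$. The spectral component of $h$ below $k_1(1)/2$ therefore has norm $O(\delta^2+\varepsilon)$, and the rest decays exponentially in $\theta$. As $\|S_w^\circ+h\|\lesssim\delta^2$, we get $\|S_w-S_w^\circ\|\lesssim\delta^2+\varepsilon$. Hence

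$$f_3(\zeta^{(c)})=-\Gamma_c^{-1}+O(\varepsilon+\min(\delta^2,\omega)),\qquad\nabla f_3(0)=(0,0,-1-2\kappa)+O(\delta+\omega).\tag{7}$$

*Conclusion.* Both $f_2$ and $f_3$ have bounded second derivatives, and their values at the two centres differ by $O(\delta^2+\varepsilon)$. So we also have $|\partial_1f_i(0)|\lesssim\delta+\varepsilon/\delta$. Insert this bound, (6) and (7) into the Taylor expansion of (4). ∎

The true score is a conditional expectation of $S^\circ$. Its mean squared distance from $S$ on class $c$ is therefore at most $(b_cN)^{-1}\sum_e\|S_e-S_e^\circ\|^2$, summed over an orthonormal basis. This is $O(1/N+1/\theta)$, which proves the first assertion of Result 1.

## E The score along the centroid axis

Throughout this appendix, $f=S_u=f_1(\zeta)$. By (G1) with $\psi=0$, we have $\|f\|_{\mathcal H}\lesssim\sqrt\theta$. The time $t_1$ corresponds to $\delta=\varepsilon N^\gamma$.

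### E.1 Through the speciation window

Let

$$V_t=\operatorname{Var}\zeta_1=\varepsilon^2\sum_cb_c\Gamma_c^2+b(1-b)\ell^2\delta^2,\qquad f^G=-\varepsilon^2(\zeta_1-b\ell\delta)/V_t .$$

**Lemma 3.** *If $t\ge t_1$ and $|\zeta|\le\varepsilon N^{2\gamma}$, then $f=f^G+O(\varepsilon N^{-2\gamma})$.*

*Proof.* Let $H$ be any affine function of $\zeta$. Then $\langle S_u^\circ,H\rangle=-\partial_1H$ and $\langle f^G,H\rangle=-\operatorname{Cov}(\zeta_1,H)/V_t$. Moreover, $|\operatorname{Cov}(\zeta_1,\zeta_3)|\lesssim\delta V_t$ and

$$\|H\|^2\gtrsim N(\mathbb EH)^2+|\nabla H|^2.\tag{8}$$

Thus $|\langle S_u^\circ-f^G,H\rangle|\lesssim\delta\|H\|$.

Let $f^{\rm lin}$ be the linearization of $f$ at $0$. Then $\|f-f^{\rm lin}\|\lesssim\omega N^{2\gamma}=N^{-8\gamma}$. Applying (G2) to $(f^G)^\sharp$, whose $\mathcal H$-norm is bounded, gives

$$\|S_u^\circ-f^{\rm lin}\|^2\le\|S_u^\circ-f^G\|^2+O(N^{-8\gamma}).$$

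Expand the left side with $H=f^{\rm lin}-f^G$. This gives $\|H\|\lesssim N^{-4\gamma}$. By (8), $|H|\lesssim\varepsilon N^{-2\gamma}$ on the stated ball, where also $|f-f^{\rm lin}|\lesssim\varepsilon N^{-6\gamma}$. ∎

### E.2 After the speciation window

Put $\nu_0=\delta+\varepsilon/\delta+\omega$ and $\nu=\nu_0^{1/4}$. Define the broken line

$$\Lambda=\{(a,0):0\le a\le d\}\cup\{(d(1-p),p):0\le p\le1\}.$$

**Lemma 4.** *Let $t\le t_1$. Then $\|f\|_{\mathcal H}\lesssim\delta^{-2}$ and $f(0)=O(\varepsilon)$. There is a point $(a,p)=(a_t,p_t)\in\Lambda$, measurable in $t$, with*

$$a\lesssim\sqrt\theta\delta+\nu,\qquad p\lesssim\sqrt\theta\delta^2+\nu,\tag{9}$$

$$|a-d(1-p)|\lesssim\frac1{\sqrt\theta\delta}+\nu,\qquad a+1-p\lesssim\frac1{\sqrt\theta\delta^2}+\nu.\tag{10}$$

*For each fixed $L$, in the tube $|y|\le L$, $|\zeta'|\le L(\delta^2+\varepsilon\log N)$,*

$$\frac{f(\zeta)}{\ell\delta}=F_t(y)+O\Big(\nu|y|+\frac{\varepsilon+|\zeta'|}\delta\Big),\qquad F_t(y)=y(1-y)\big(p(2y-1)-a\big).\tag{11}$$

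*The lemma needs only the upper bound in (2).*

*Proof. Values and slopes.* Since $\|f\|\lesssim1$ and $\varepsilon\|f\|_{\mathcal H}\lesssim\omega$, (5) gives $f(\zeta^{(c)})=O(\varepsilon)$ and $\nabla f(\zeta^{(c)})=O(1)$. Let $s_c=\partial_1f(\zeta^{(c)})$. Define $a,p$ provisionally by

$$s_1=-p-a,\qquad s_2=-p+a .$$

We use two comparison polynomials,

$$Q_2=\ell\delta\,y(1-y),\qquad Q_3=\ell\delta\,y(1-y)\big(y\Gamma_2^{-2}-(1-y)\Gamma_1^{-2}\big).$$

They satisfy $\|Q_j^\sharp\|_{\mathcal H}\lesssim\delta^{1-j}$ and $\|Q_3^\sharp-S_u^\circ\|\lesssim\varepsilon/\delta$. Under class $c$, $\sqrt NQ_2^\sharp=(-1)^{c-1}\Gamma_c\xi_1+O_{L^2}(\varepsilon/\delta)$.

Applying (G1) and (G2) to $Q_3^\sharp$ gives $\|f\|_{\mathcal H}\lesssim\delta^{-2}$ and

$$|a|+|1-p|\lesssim(\sqrt\theta\delta^2)^{-1}+\nu_0 .$$

Applying (G3) to $Q_2^\sharp$ gives

$$|d(1-p)-a|=|b_1(1+s_1)-b_2(1+s_2)|\lesssim(\sqrt\theta\delta)^{-1}+\nu_0 .$$

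*On the line through the centres.* Let $\tilde F(y)=f(y\zeta^{(2)})/(\ell\delta)$. At $y=0$ and $y=1$, its values are $O(\varepsilon/\delta)$ and its slopes are $s_c+O(\delta)$. On $[-L,L]$,

$$|\tilde F^{(j)}|\lesssim\delta^{j-1}\min(\sqrt\theta,\delta^{-2}).$$

The mean value theorem gives $|a|\lesssim\sqrt\theta\delta+\nu_0$. The trapezoid rule for $\int_0^1\tilde F'$ gives $|p|\lesssim\sqrt\theta\delta^2+\nu_0$. Since $|\tilde F^{(4)}|\lesssim\delta$, cubic Hermite interpolation gives

$$\tilde F(y)=F_t(y)+O(\varepsilon/\delta+\delta|y|).$$

*Off the line.* The vector $\nabla f(y\zeta^{(2)})$ is bounded at $y=0$ and $y=1$. Its second derivative in $y$ is $O(\delta^2\|f\|_{\mathcal H})=O(1)$, so it is bounded on $[-L,L]$. Across the tube, $\nabla f$ changes by

$$O\big(\|f\|_{\mathcal H}(\delta^2+\varepsilon\log N)\big)=O(1).$$

Hence $|f(\zeta)-f(y\zeta^{(2)})|\lesssim|\zeta'|+\delta^2|y|$, which proves (11) for the provisional $a,p$.

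*Signs.* By (G4) and (5), $-\sum_cb_cs_c(1+s_c)\ge-C\nu_0$. In terms of $a$ and $p$, this reads

$$(1-d^2)\,p(1-p)+(a+dp)\big(d(1-p)-a\big)\ge-C\nu_0 .$$

There are two cases.

- If $\sqrt\theta\delta^{3/2}\le1$, then $|p|\lesssim\sqrt{\nu_0}$, and so $a(d-a)\ge-C\sqrt{\nu_0}$.
- Otherwise $|a-d(1-p)|\lesssim\sqrt{\nu_0}$, and so $p(1-p)\ge-C\sqrt{\nu_0}$.

In these cases, $(a,p)$ is within $O(\nu)$ of the first or the second segment of $\Lambda$, respectively. Replace it by its projection onto that segment. ∎

## F The backward dynamics

We work on the event that $|\zeta(T)|\le\varepsilon\log N$ and that all increments of the $B_i$ over intervals of length at most one are at most $\log N$ in size. Its probability tends to one.

Suppose that $\mathrm dz=(-\lambda z+\psi)\,\mathrm d\bar t+\sqrt2\varepsilon\,\mathrm dB_i$, with $\lambda(t)$ in a fixed compact subset of $(0,\infty)$. Variation of constants and pathwise integration by parts give

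$$\sup|z|\lesssim|z_{\rm start}|+\sup|\psi|+\varepsilon\log N.\tag{12}$$

Apply this to Lemma 2 and absorb the terms proportional to $|\zeta'|$. While $\delta$ and $|\zeta_1|$ stay below a small constant, and for small $\zeta'_{\rm start}$, a continuity argument gives

$$\sup|\zeta'|\lesssim|\zeta'_{\rm start}|+\varepsilon\log N+\sup\Xi.\tag{13}$$

### F.1 Gaussian initial condition

Let $t\ge t_1$. While $|\zeta|\le\varepsilon N^{2\gamma}$ we have $\Xi\lesssim\varepsilon$, and so $|\zeta'|\lesssim\varepsilon\log N$.

Let $\zeta^G$ solve the equation for $\zeta_1$ with $f^G$ in place of $f_1$, using the same start and the same noise. Its linear coefficient $1-2\varepsilon^2/V_t$ is at most $1$, and is negative when $\delta/\varepsilon$ is small. Its propagator is therefore $O(N^\gamma)$. By Lemma 3,

$$|\zeta^G|\lesssim\varepsilon N^\gamma\log^2N,\qquad|\zeta_1-\zeta^G|\lesssim\varepsilon N^{-\gamma}\log N .$$

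In particular, the trajectory stays in the ball of Lemma 3 until $t_1$.

The laws $\mathcal N(b\ell\delta,V_t)$ are the marginals of a forward process, and $f^G$ is their rescaled score. So $\zeta^G$ has these marginals if it starts from the one at time $T$. Its actual initial law is within $o(1)$ of that one in total variation. Consequently,

$$y_1:=y(t_1)\text{ has law }\mathcal N(b,b(1-b))\text{ up to }o(1)\text{ in Kolmogorov distance.}\tag{14}$$

### F.2 A scalar equation

Let $t\le t_1$. While $|y|$ stays below a fixed bound and $\delta$ is small, $\Xi\lesssim\varepsilon+\delta^2$. By (13), the trajectory then stays in a tube of Lemma 4. Hence

$$\mathrm dy=2F_t(y)\,\mathrm d\bar t+\mathrm dZ.\tag{15}$$

The process $Z$ collects the error in (11) and the noise $\sqrt2\varepsilon(\ell\delta)^{-1}\mathrm dB_1$. Its oscillation from $t_1$ to the current time is $O(\delta^{1/4}+N^{-\gamma/5})$. The same bound holds for $\int\nu$.

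Clipping replaces $F_t$ by the median of $F_t$, $(-1-y)/\Delta_t$ and $(2-y)/\Delta_t$. This operation is 1-Lipschitz, so the error bounds persist. It leaves $F_t$ unchanged on $[-\frac14,\frac54]$, and gives at least $\min(F_t,2)$ for $y<0$. It also keeps $|y|\le\max(|y_1|,2)+o(1)$.

Since $a,p\ge0$, both samplers obey two rules.

- **(R1)** On $y\le1/2$ the drift points towards $0$. A path at $y'<1/2$ therefore stays between $0$ and $y'$ up to an error $\operatorname{osc}Z$, provided that this error is less than $\min(1/2,\,1/2-y')$.
- **(R2)** On $[1/2,1]$ the drift of $1-y$ is at most $2a(1-y)$. By Grönwall's lemma, a path started at $y'$ satisfies $(1-y)_+\le((1-y')_++\operatorname{osc}Z)\,e^{2\int a}$ as long as $y\ge1/2$.

### F.3 Arrival in a class

Define $t_2$ by $\delta=N^{-2\gamma}$.

**Lemma 5.** *Fix $\beta>0$. Suppose that at $t_2$ we have $y=O(1)$ and $|\zeta'|\lesssim\delta^2$. For large $N$, the output lies in $\mathcal C_1$ if $y\le\frac12-\beta$, and in $\mathcal C_2$ if $y\ge\frac12+\beta$.*

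*Proof.* For $t\le t_2$ we have $\sqrt\theta\delta^2\ge N^{6\gamma}$. By (10), we may take $(a,p)=(0,1)$ in (11). Neither this estimate nor Lemma 2 uses $b\le1/2$. Exchanging the labels therefore reduces the second claim to the first.

By (R1), $y$ stays bounded and below $\frac12-\frac\beta2$ until $\delta=N^{-\gamma}$. This takes time $\gamma\log N$, and the drift towards $0$ is bounded below when $|y|\ge1/50$. So $|y|\le1/50$ at some time in this interval. By (R1) again, $|y|\le1/20$ for $N^{-\gamma}\le\delta\le\delta_0$, where $\delta_0$ is a small constant.

On this range clipping is inactive, and (11) gives

$$D_1=-\lambda\zeta_1+O(\varepsilon+|\zeta'|),\qquad\lambda\in[\tfrac12,2].$$

Also $\Xi\lesssim\omega+\delta_0|\zeta_1|$. Taking suprema over the range, (12) and (13) give

$$\sup|\zeta_1|\lesssim N^{-\gamma}+\sup|\zeta'|,\qquad\sup|\zeta'|\lesssim N^{-2\gamma}+\delta_0\sup|\zeta_1| .$$

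The constants do not depend on $\delta_0$. Choosing it small yields $|\zeta|\lesssim N^{-\gamma}$.

The remaining time is bounded. During it, Lemmas 2 and 4 show that the drift is $O(\omega)$ at $\zeta=0$ and uniformly Lipschitz nearby. Grönwall's lemma gives $|\zeta|\lesssim N^{-\gamma}$ at $t=0$, so the output lies in $\mathcal C_1$. ∎

### F.4 Proof of Results 1(a) and 1(b)

Passing to subsequences, assume that $b$ converges and that $\frac d4\log\theta\to A\in[0,\infty]$. Then $y_\star\to1/(1+e^{-2A})$.

By (14), we may assume that $y_1$ is bounded and at distance at least $\beta$ from both $y_\star$ and $1$. The probability discarded can be made arbitrarily small.

Define $t_*\in(t_2,t_1)$ by $\sqrt\theta\delta^2=1/\log N$. Integrating (9) and (10), and using $0\le a\le d$, gives

$$\int_{t_*}^{t_1}p\to0,\qquad\Big|\int_{t_*}^{t_1}a-\frac d4\log\theta\Big|+\int_{t_2}^{t_*}a\lesssim d\log\frac2d+d\log\log N+o(1).\tag{16}$$

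Between $t_1$ and $t_*$, equation (15) is thus $\mathrm dy=-2a\,y(1-y)\,\mathrm d\bar t$, up to a perturbation of oscillation $o(1)$. There are three cases.

*Case 1: $y_1<1$ and $A=\infty$.* Here $\int_{t_*}^{t_1}a\to\infty$. The path stays bounded and below $1-\beta/2$, so it satisfies $y\le1/4$ at some time before $t_*$. By (R1) and Lemma 5, it ends in $\mathcal C_1$.

*Case 2: $y_1<1$ and $A<\infty$.* Here $d=O(1/\log N)$, so the right side of (16) tends to zero. If $y_1\le1/4$, apply (R1). Otherwise, Grönwall's lemma compares the path with the logistic flow:

$$\log\frac{y(t_*)}{1-y(t_*)}=\log\frac{y_1}{1-y_1}-2A+o(1).$$

So $y(t_*)$ is below $1/2$ if $y_1<y_\star$ and above it otherwise, with a fixed margin. Rules (R1) and (R2) preserve the side until $t_2$. Lemma 5 then gives $\mathcal C_1$ or $\mathcal C_2$, respectively.

*Case 3: $y_1>1$, with clipping.* The path is bounded. The logistic drift is nonnegative on $[1,\frac54]$, so $y(t_*)\ge1$. Between $t_*$ and $t_2$ we have $e^{2\int a}\le(\log N)^C$ and $\operatorname{osc}Z\lesssim N^{-\gamma/5}$. By (R2), $y(t_2)\ge1-o(1)$, and the path ends in $\mathcal C_2$.

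Thus $y_1<y_\star$ leads to $\mathcal C_1$ for both samplers, and $y_1>y_\star$ leads to $\mathcal C_2$ for the clipped sampler. By (14), $\mathbb P(y_1>y_\star)=\pi^\star+o(1)$. ∎

### F.5 Proof of Result 2

Lemmas 1–4 concern one noise level at a time, so Appendices F.1–F.3 apply to every schedule.

(a) If $y_1<\frac12-\beta$, then (R1) and Lemma 5 place the output in $\mathcal C_1$. Now use (14).

(b) A constant schedule gives $\pi_-$. For $D\ge0$, put $t_*=\frac18\log N$ and

$$\theta(t)=\begin{cases}N^{1/8}&t>t_*+D,\\N^{3/8}&t_*<t\le t_*+D,\\N^{7/8}&t\le t_*.\end{cases}$$

By (9) and (10),

$$\int_{t_*}^{t_1}p\to0,\qquad\int_{t_*}^{t_1}a\to dD,\qquad\int_{t_2}^{t_*}a\to0 .$$

Cases 2 and 3 above apply with threshold $y_\star=1/(1+e^{-2dD})$. As $D$ varies, this threshold covers $[1/2,1)$.

(c) Cantelli's inequality gives $\pi_-\le b$. So calibration is possible exactly when $\pi_+\ge b$. With $z=(\frac12-b)/\sqrt{b(1-b)}$,

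$$\pi_+-b=\Phi(-z)-\tfrac12\big(1-z/\sqrt{1+z^2}\big).$$

This function vanishes at $0$ and at $\infty$. Its derivative has the sign of

$$\tfrac12\log\tfrac\pi2+\tfrac{z^2}2-\tfrac32\log(1+z^2).$$

That expression is strictly convex in $z^2$ and positive at both ends. The derivative must change sign, so its signs are $+,-,+$. Hence $\pi_+-b$ has exactly one positive zero, and is positive before it. Evaluating $\Phi$ places $b_{\rm crit}$ between $0.117$ and $0.118$. ∎

## G The cubic kernel without clipping

To prove Result 1(c), it remains to show that paths with $y_1>1+\beta$ return.

Let $\rho=|X|^2-X_u^2$. Under the data law, $\rho$ is independent of $X_u$ and of the label. By symmetry,

$$S_u=\sum_{n\le3}A_nX_u^n+(E_0+E_1X_u)\rho,\qquad S-S_uu=(X-X_uu)\,G,$$

where $G=G_0+G_1X_u+G_2X_u^2+G_3\rho$. Write $S_e=J^*I_e$, where $I_e=\int_0^\theta(S_e^\circ-S_e)\,\mathrm d\theta'$ is the integrated residual. Expanding the kernel gives

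$$A_n=\binom3n\langle I_u,X_u^n\rangle,\qquad E_j=\frac{3\langle I_u,X_u^j\rho\rangle}{N-1},\qquad G_2=3\langle I_w,X_wX_u^2\rangle .$$

We consider $t_2\le t\le t_1$.

**Dependence on $\rho$.** Split $\rho=\mathbb E\rho+(\rho-\mathbb E\rho)$ in the formula for $E_j$. We have $|A_j|\lesssim\sqrt\theta$ and $\operatorname{Var}\rho\lesssim1/N$. By independence, the maximum $E_*$ of $|E_0|,|E_1|$ over training times up to $\theta$ satisfies

$$E_*\lesssim(\sqrt\theta+\theta E_*)/N .$$

Thus $E_*\lesssim\varepsilon$. Equation (15) therefore holds whenever $y$ and $\rho$ are bounded, even outside the tube.

**The leading coefficient.** Put $x_0=\ell\delta/2$. At each training time, (5) gives

$$\langle S_u^\circ-S_u,\,X_u(X_u^2-x_0^2)\rangle=-2x_0^2\big(1-p-ad+O(\nu)\big).$$

On $\Lambda$ we have $1-p-ad\ge(1-d^2)(1-p)$. By (9), $p\le1/2$ while $\theta'\delta^4$ is below a small constant. Integrate over $\theta'$ and use $|A_1|\lesssim\sqrt\theta$. When $\theta\delta^4$ is bounded, this gives $-A_3\gtrsim\theta\delta^2$. When $\theta\delta^4$ is large, (10) and (11) give $-A_3\gtrsim\delta^{-2}$.

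For bounded $\rho$, the drift of $y$ is therefore a cubic with bounded coefficients. Its leading coefficient is at most $-c\min(\theta\delta^4,1)$, for some $c>0$.

**An upper barrier.** By (9), the path stays bounded until $\theta\delta^2$ reaches a small constant. We start from that time, so $\theta\delta^2\gtrsim1$ below.

Let $Y_t=C/\min(\theta\delta^4,1)$ with $C$ large. This barrier decays at rate at most $4$, whereas the drift is below $-5y$ on $y\ge Y_t/2$. The noise is $o(1)$. Hence $y\le Y_t$ as long as $\rho$ stays bounded.

The lower bound in Case 3 of Appendix F.4 uses only the drift on $[\frac12,\frac54]$. It therefore also gives $y\ge1-o(1)$ as long as $\rho$ stays bounded.

**Control of $\rho$.** Here $S_w^\circ=-X_w\in\mathcal H$, so $S_w+X_w=e^{-\theta J^*J}X_w$. Also,

$$J^*X_w=3X_w\big(1+2X_u\,\mathbb EX_u+X_u^2\,\mathbb EX_u^2+\varepsilon^2\rho\big).$$

This differs from $3X_w$ by $O(\delta)$ in $\mathcal H$ and by $O(\delta^2)$ in $\|\cdot\|$.

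The first bound gives $\|S_w+X_w\|_{\mathcal H}\lesssim\theta^{-1/2}+\delta\lesssim\delta$. So $G_0+1$, $G_1$ and $G_2$ are $O(\delta)$, and $G_3=O(\varepsilon)$.

The second bound, with the spectral argument of Lemma 2, gives $\|I_w\|\lesssim1+\theta\delta^2$. So also $|G_2|\lesssim\theta\delta^4$.

Since $|X_u|\lesssim\delta Y_t$, we obtain

$$|G+1|\lesssim(\theta\delta^2)^{-1}+\delta+\varepsilon\rho .$$

The radius $\sqrt\rho$ has drift $(1+2G)\sqrt\rho+(1-2\varepsilon^2)/\sqrt\rho$ and noise amplitude $\sqrt2\varepsilon$. When $G=-1$, it relaxes towards $1+O(\varepsilon^2)$ at rate at least $1$. The perturbation $(\theta\delta^2)^{-1}+\delta$ is bounded and has bounded time integral. By Grönwall's lemma, with probability tending to one, $\rho$ stays bounded and

$$|\sqrt\rho-1|\lesssim(\theta\delta^2)^{-1/2}+\delta .$$

This closes the continuity argument.

**Return.** At $\delta=N^{-4\gamma}$, rotational symmetry gives $|X_v|\le\varepsilon\log N$ with probability tending to one. Hence $|\zeta'|\lesssim N^{-4\gamma}$. From then on $y\le C$, so (13) gives $|\zeta'|\lesssim N^{-4\gamma}=\delta^2$ at $t_2$. By Lemma 5, the output lies in $\mathcal C_2$. ∎

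## H Random features

### H.1 The assumptions hold for (1)

Let $\phi=\tanh$. Then $k(r,q,r')=\mathbb E\,\phi(Z)\phi(Z')$, where $Z,Z'$ are centred Gaussians with variances $r+1$, $r'+1$ and covariance $q+1$. Gaussian integration by parts bounds all derivatives of $k$, which gives (A1).

For (A2), let $(W,W_0)$ be the weights of one neuron. Put $\phi_n(r,z)=\mathbb E\,\phi^{(n)}(\sqrt r\,\xi_1+z)$. Take as readout $\alpha(W_0)$ times the Wick product of $e_1\cdot W,\dots,e_n\cdot W$. The resulting function is

$$g_n(|X|^2)\prod_j(e_j\cdot X),\qquad g_n(r)=\mathbb E\big[\alpha(W_0)\phi_n(r,W_0)\big].$$

Its $\mathcal H$-norm and $\sup|g_n''|$ are both $O(\|\alpha\|_{L^2})$.

Consider the four successive divided differences of $r\mapsto\phi_n(r,\cdot)$ at the nodes $r_1,r_1,r_2,r_2$. They are linearly independent. Otherwise, one derivative in $z$ and a Fourier transform would give a linear relation among the divided differences of $r\mapsto e^{-r\lambda}$, valid for all $\lambda>0$. These are independent exponential polynomials in $\lambda$.

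By compactness, their Gram matrix is uniformly invertible for $r_1,r_2\in I$. So some $\alpha$ of bounded norm makes the divided differences of $g_n$ equal to $1,0,0,0$. Then $g_n(r_c)=1$ and $g_n'(r_c)=0$, which proves (A2).

For (A3), note that $k_1(r)=\mathbb E\,\phi'(Z)\phi'(Z')$ at $q=0$. The Fourier transform of $\phi'$ is $m(z)=\pi z/\sinh(\pi z/2)$, which is even and log-concave. Hence $\kappa=-\frac12\mathbb Ez^2$ under the density proportional to

$$m(z)m(z')e^{-(z^2+zz'+z'^2)}.$$

By the Brascamp–Lieb inequality [15], multiplying a Gaussian density by a log-concave function does not increase the variance of a linear form. So $\mathbb Ez^2\le2/3$ and $\kappa\ge-1/3$.

### H.2 Proof of Result 3

Let $S$, $S^P$ and $\hat S$ be the rescaled scores of the infinite-width population model, the finite-width population model and the empirical model.

**Finite width.** We have

$$S_e(X)=\int_0^\theta\langle K(X,\cdot),e^{-\theta'\mathcal T}S_e^\circ\rangle\,\mathrm d\theta',$$

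and likewise for $S^P$ with the finite-width kernel $K_P$. Pointwise, $|K_P|\le1$ and $\mathbb E(K_P-K)^2\le1/P$. Thus $\mathbb E\|\mathcal T_P-\mathcal T\|^2\le N^2/P$. Duhamel's formula gives, for every $X$,

$$\mathbb E|S_e^P(X)-S_e(X)|^2\lesssim N^3\theta^4/P .$$

**Finite data.** Let $\varphi=P^{-1/2}\tanh(WX+W_0)$, so that $|\varphi|\le1$. After integration by parts in the diffusion noise, the readout $\hat\alpha$ of $\hat S_e$ solves

$$\partial_\theta\hat\alpha=-N\,\hat{\mathbb E}[\varphi\varphi^\top]\hat\alpha-\hat{\mathbb E}[\partial_e\varphi].$$

Here $\hat{\mathbb E}$ averages over the samples and the noise. The population readout has norm $O(\sqrt\theta)$. Evaluated there, the empirical and population gradients differ by an average of $M$ centred terms. These are independent given the features, and have second moment $O(N^2\theta)$. The empirical semigroup is a contraction, so

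$$\mathbb E|\hat S_e(X)-S_e^P(X)|^2\lesssim N^2\theta^3/M .$$

**Path laws.** Stop both samplers when $X$ leaves a large fixed ball. All paths assigned to a class in Appendix F stay inside it.

The sampler driven by $S$ is independent of the data and the features, and clipping does not increase $|\hat S-S|$. By Girsanov's theorem, the expected relative entropy of its stopped path law with respect to that of the sampler driven by $\hat S$ is at most

$$N\int_0^T\sup_X\mathbb E|\hat S(X,t)-S(X,t)|^2\,\mathrm dt\lesssim N\log N\Big(\frac{\tau^3}M+\frac{\tau^4}P\Big)\to0 .$$

Pinsker's and Markov's inequalities transfer all the lower bounds on $\pi_1$ and $\pi_2$ to the empirical model. The upper bounds follow from $\pi_1+\pi_2\le1$. ∎
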